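\documentclass{llncs}
\usepackage{amsmath,amssymb}

\def\D{{\cal D}}
\def\E{{\bf E}}
\def\F{\mathbb{F}}

\begin{document}
\pagestyle{headings}
\mainmatter

\title{How Much Easier is Classification than Estimation of the Label
Class Distributions?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Estimates of the label class distributions that are accurate in $L_1$
distance yield a nearly optimal classifier, however many classes there
are. We determine how many examples any other method can save, when
the label class distributions are arbitrary members of a known family
on $\{0,1\}^d$. Compare classification with excess risk $\epsilon$ to
estimation within variation distance $a$, for constants $\epsilon<a<1$
with $a/\epsilon$ not an integer. If the sample size per class must
suffice for every number of classes, then the largest saving over all
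families is a factor $d^{1/\lfloor a/\epsilon\rfloor}$, up to a
logarithmic factor. Limiting the number of classes to $k$ adds a term
$d/\log k$. For the misclassification rate and proper estimators we
obtain bounds that match up to a constant. On strings of unlimited
length the saving can be infinite: we give a family that no finite
sample suffices to estimate, yet $O(\epsilon^{-3})$ examples per class
suffice to classify its members, for any number of classes, any priors
and any bounded costs. For the negative log likelihood risk on a
finite domain, the saving disappears as the number of classes grows.
\end{abstract}

{\bf keywords.} Bayes classifier, plug-in decision function, density
estimation, sample complexity

\section{Introduction}

We study the price of building a classifier by first estimating the
distribution of each label class. Palmer and Goldberg~\cite{PG} show
that the excess risk of the resulting Bayes classifier is at most the
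average $L_1$ error of the estimates, for any number of classes and
any costs in $[0,1]$. So if a family $\D$ of distributions can be
estimated from $n$ examples, then every classification problem whose
label class distributions lie in $\D$ can be solved with $n$ examples
per class. They also show that their inequality is tight for this
particular classifier. That leaves open whether a different algorithm,
which sees all the classes together and estimates nothing, could meet
the same guarantee with far fewer examples.

The usual advice is that one should not solve the harder problem on
the way to the easier one~\cite{Vapnik}, and there are well-known
senses in which classification is easier~\cite[Section 6.7]{DGL}. In
the other direction, Yang~\cite{Yang} shows that for many
nonparametric classes, classification has the same minimax rate as
estimation of the conditional label probability. The closest work that
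we know of is by Gerber and Polyanskiy~\cite{GP}, who consider two
unknown members of a known family and a test sample drawn from one of
them. For several specific families, such as smooth densities and
Gaussian sequence models, they show that a test sample of minimal size
can be classified only with enough training data to estimate the
distributions. Hopkins et al.~\cite{HKLM} ask a related question for
arbitrary families, but about the marginal distribution of the
examples, when labels come from a concept class. We know of no earlier
bounds that cover all families of label class distributions and all
numbers of classes.

Call the ratio of the sample size for estimation to the sample size
per class for classification the {\em saving}. It is not surprising
that there can be a saving with two classes, since two members of a
family may be much easier to tell apart than to identify. One might
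expect it to vanish when the number $k$ of classes is unrestricted, as
it is in~\cite{PG}, because a distribution must then be told apart
from arbitrarily many rivals. We show that it shrinks but does not
vanish. On $\{0,1\}^d$, with excess risk $\epsilon$ and variation
distance $a$, the largest saving is essentially
\[
\frac{d}{\log k}+d^{1/\lfloor a/\epsilon\rfloor}.
\]
Thus the exponent of $d$ is a step function of the ratio of the two
accuracies. When the length of the examples is unlimited, the converse
of the result of~\cite{PG} fails altogether.

The reason for the steps is that a problem with $j$ classes is
sensitive to likelihood ratios of order $j$, and to little else. An
algorithm that is allowed excess risk $\epsilon$ may therefore neglect
probability mass $\epsilon$ at {\em each} scale of the log likelihood
ratio, whereas an estimator pays for all the scales together. To get a
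saving of $T$, consecutive scales must be a factor $T$ apart, and $d$
bits leave room for $s$ such gaps only if $T$ is at most about
$d^{1/s}$.

Several of our tools are borrowed. Drawing the classes at random is
Shannon's random coding argument; see~\cite{PPV} for one-shot forms of
it, and~\cite{ZB} for its use in relating the $k$-class Bayes error to
mutual information. Lemma~\ref{quiet} is a truncated form of the chain
rule argument for Bayes predictive distributions~\cite{YB}. The
symmetric matrices in our examples are those of Blom's key
distribution scheme~\cite{Blom}. What we add is the passage from one
scale to the next, and the constructions showing that its cost is
unavoidable.

\subsection{Notation and Terminology}

The domain $X$ is finite or countable. For a function $P$ on $X$ let
$\|P\|=\sum_x|P(x)|$, and let $P_+$ be its positive part. The
{\em variation distance} between distributions is
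\[
V(D,D')=\tfrac12\|D-D'\|=\|(D-D')_+\|=1-\|\min(D,D')\|,
\]
and $I(D\|D')=\sum_xD(x)\ln(D(x)/D'(x))$ is the KL-divergence.

A {\em $k$-class problem} consists of distributions $D_1,\ldots,D_k$,
class priors $g_i\geq0$ that sum to 1, and costs $c_{ij}\in[0,1]$. A
classifier $f:X\to\{1,\ldots,k\}$ has risk
\[
R(f)=\sum_{x\in X}\sum_{i=1}^k c_{if(x)}\,g_iD_i(x).
\]
Its {\em excess risk} is $R(f)-R(f^*)$, where $f^*$ minimizes $R$. The
problem is {\em plain} if the priors are equal and the risk is the
misclassification rate. In that case the optimal accuracy is
$1-R(f^*)=\|\max_iD_i\|/k$.

Let $f'$ be the classifier that is optimal when each $D_i$ is replaced
by a non-negative function $D'_i$. The contribution of a point $x$ to
its excess risk is at most
\begin{equation}\label{plugin}
\min\Big\{\sum_ig_i|D_i(x)-D'_i(x)|,\ \sum_ig_iD_i(x)\Big\}.
\end{equation}
The first bound is from the proof of Theorem~1 of~\cite{PG}, which
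does not need the $D'_i$ to be normalized. The second holds for every
classifier.

\subsection{Learning Framework}

A learner with {\em budget} $m\geq1$ knows $\D$, $k$, the priors and
the costs, and receives $m\lceil kg_i\rceil$ independent examples from
each $D_i$. This is $m$ examples per class when the priors are equal,
and never more than $2km$ in total. Learners and estimators may be
randomized, and we do not restrict their running time.

\begin{definition}
Let $2\leq k\leq\infty$. A family $\D$ is
$(k,m,\epsilon)$-classifiable if some learner with budget $m$ has
expected excess risk at most $\epsilon$ on every problem that has at
most $k$ classes, all with distributions in $\D$. It is plainly
$(k,m,\epsilon)$-classifiable if this holds for the plain problems.
\end{definition}

\begin{definition}
A family $\D$ is $(n,a)$-estimable if some estimator, given $n$
examples from any $D\in\D$, returns a distribution $D'$ with
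$\E V(D,D')\leq a$. It is properly $(n,a)$-estimable if $D'$ can be
taken always to lie in $\D$.
\end{definition}

Markov's inequality converts these guarantees to PAC form. By
(\ref{plugin}), an $(n,a)$-estimable family is
$(\infty,n,2a)$-classifiable. The {\em saving} of $\D$ is the least
$n$ for which it is $(n,a)$-estimable, divided by the least $m$ for
which it is $(k,m,\epsilon)$-classifiable.

We use the minimax theorem in the following form. Let $X$ be finite,
and suppose that for each finitely supported prior on $\D$, some
(proper) estimator has average error at most $a$ with $n$ examples.
Then $\D$ is (properly) $(n,a')$-estimable for every $a'>a$. For
finite $\D$ this is standard. Otherwise apply it to a finite
$\gamma$-net of $\D$, and note that moving $D$ by $\gamma$ changes the
expected error of any estimator by at most $(n+1)\gamma$.

\section{Results}

Section~\ref{upper} bounds the saving for every family, and
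Section~\ref{lower} constructs families that attain the bounds.
Section~\ref{infinite} treats domains of unlimited size, and
Section~\ref{kl} treats the negative log likelihood risk.

\subsection{Bounds on Increase in Sample Size}\label{upper}

Let $X$ be finite, fix a finitely supported prior on $\D$, and let $D$
be drawn from it. For $B\geq0$, say that the prior is
{\em $(n,B,h)$-covered} if there is a distribution $Q$, computed from
$n$ examples of $D$, with
\[
\E\|(D-e^BQ)_+\|\leq h.
\]
On $\{0,1\}^d$ every prior is $(0,d,0)$-covered, by the uniform
distribution, while $B=0$ means estimation with error $h$. We shall
reduce $B$ in stages. The first lemma finds a time at which one more
batch of examples teaches us little.

\begin{lemma}\label{quiet}
Suppose that the prior is $(n,B,h)$-covered. Let $b,r$ be positive
integers and let $\delta=(B+1)/r$. Then for some $0\leq t<r$ the
following holds. Let $S$ be the first $n+tb$ examples and $S'$ the
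next $b$. Put $P=\E[D\mid S]$ and $P'=\E[D\mid S,S']$, and let $P''$
be an independent copy of $P'$ given $S$. Then
\begin{align}
\E\|(P'-\lambda P)_+\|&\leq h+\delta/\ln\lambda
\quad\mbox{for all }\lambda>1,\label{q1}\\
\E V(P',P)\leq\E V(P',P'')&\leq h+\sqrt{2\delta}.\label{q2}
\end{align}
\end{lemma}

\begin{proof}
Let $U_t$ be the conditional expectation of $\min(D,e^BQ)$ given the
first $n+tb$ examples, and let
\[
\Psi_t=\E\sum_xU_t(x)\ln\frac{U_t(x)}{Q(x)},
\]
omitting the terms with $U_t(x)=0$. Since $U_t\leq e^BQ$ and
$\|U_t\|\leq1$, we have $\Psi_t\leq B$. Since $u\ln(u/q)\geq u-q$, we
have $\Psi_t\geq-1$. So $\Psi_{t+1}-\Psi_t\leq\delta$ for some $t<r$.
Write $U=U_t$, $U'=U_{t+1}$ and $\phi(z)=z\ln z-z+1$. As
$\E[U'\mid S]=U$ and $Q$ is determined by $S$,
\[
\E\sum_xU(x)\,\phi\Big(\frac{U'(x)}{U(x)}\Big)=\Psi_{t+1}-\Psi_t\leq\delta.
\]
Note also that $P\geq U$, $P'\geq U'$ and $\E\|P'-U'\|\leq h$.

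The function $\phi$ is non-negative and convex, with slope
$\ln\lambda$ at $\lambda$, so $\phi(z)\geq(z-\lambda)_+\ln\lambda$.
Hence $\E\|(U'-\lambda U)_+\|\leq\delta/\ln\lambda$. Now (\ref{q1})
follows from
\[
(P'-\lambda P)_+\leq(P'-U')+(U'-\lambda U)_+.
\]

Next we use $(z-1)^2\leq\frac23(z+2)\phi(z)$, as in the usual proof of
Pinsker's inequality. With the Cauchy--Schwarz inequality it gives
\[
(\E\|U'-U\|)^2\leq\tfrac23\,\E\|U'+2U\|\cdot\delta\leq2\delta.
\]
Let $(P'',U'')$ be an independent copy of $(P',U')$ given $S$. Then
\[
(P'-P'')_+\leq(P'-U')+(U'-U)_++(U-U'')_+,
\]
so $\E V(P',P'')\leq h+\E\|U'-U\|\leq h+\sqrt{2\delta}$. The first
inequality in (\ref{q2}) is Jensen's, since $\E[P''\mid S,P']=P$.
\qed
\end{proof}

At such a time, draw several classes from the posterior. A learner
with one batch from each can hardly tell them apart. If it is
nevertheless close to optimal, then the classes must really be
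similar. The next lemma applies this argument to three problems.

\begin{lemma}\label{tests}
Suppose that the prior is $(n,B,h)$-covered, let $r$ be a positive
integer and let $\delta=(B+1)/r$.
\begin{enumerate}
\item[(i)] If $\D$ is plainly $(j,m,\epsilon)$-classifiable, where
$2\leq j<\infty$, then the prior is
$(n+rm,\ \ln j,\ h+\epsilon+j^{-1/2}+2\delta/\ln j)$-covered.
\item[(ii)] If $\D$ is plainly $(2,m,\epsilon)$-classifiable, then a
proper estimator with $n+rm$ examples has average error at most
$h+2\epsilon+\sqrt{2\delta}$.
\item[(iii)] If $\D$ is $(2^K,m,\epsilon)$-classifiable, then an
estimator with $n+2^Krm$ examples has average error at most
$h+\epsilon+\sqrt{2\delta}+3K^{-1/3}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{quiet}, with $b=m$ for (i) and (ii), and with
$b=m\lceil2^K/K\rceil$ for (iii). Given $S$, draw $D_1,D_2,\ldots$
independently from the posterior, and draw a sample $S_i$ of size $b$
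from each $D_i$. Let $P_i=\E[D_i\mid S,S_i]$. Each triple
$(S,D_i,P_i)$ is distributed as $(S,D,P')$. Given $S$ and all the
$S_i$, the learner's output is independent of the $D_i$, and $D_i$ has
mean $P_i$. So in computing the learner's expected risk we may replace
each $D_i$ by $P_i$.

(i) Consider the plain problem on $D_1,\ldots,D_j$. We have
$\max_iP_i\leq\lambda P+\sum_i(P_i-\lambda P)_+$. By (\ref{q1}) with
$\lambda=\sqrt j$, the learner's expected accuracy is at most
\[
\E\|\max_iP_i\|/j\leq j^{-1/2}+h+2\delta/\ln j.
\]
On the other hand $\max_iD_i\geq\sum_i(D_i-\sum_{i'\neq i}D_{i'})_+$,
because at each point at most one term of the outer sum is positive.
By symmetry and Jensen's inequality, the expected optimal accuracy is
therefore at least $\E\|(D-jP)_+\|$. The two accuracies differ by at
most $\epsilon$, so $P$ is the required cover.

(ii) The plain problem on $D_1,D_2$ has optimal accuracy
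$(1+V(D_1,D_2))/2$, and the learner's expected accuracy is at most
$(1+\E V(P_1,P_2))/2$. By (\ref{q2}),
$\E V(D_1,D_2)\leq2\epsilon+h+\sqrt{2\delta}$. The left side is the
average error of the estimator that returns a random draw from the
posterior.

(iii) Condition on $S$, and let $v=\min_{D'}\E V(D,D')$ be the least
posterior error of any distribution $D'$. Recall that
$V(D,D')=\max_{H\subseteq X}(D(H)-D'(H))$. By the minimax theorem for
finite games there is a random set $H$, jointly distributed with $D$,
such that $\E[D(H)-D'(H)]\geq v$ for every $D'$. Taking $D'$ to be a
point mass gives
\[
\E D(H)\geq v+\alpha,\qquad\mbox{where }\alpha=\max_x\Pr[x\in H].
\]

Let $\ell=\min\{K,\lfloor\alpha K+K^{2/3}\rfloor+1\}$. We define a
problem with $2^K$ labels in which the task is to list $\ell$ of $K$
classes. The first $K$ labels have prior $1/K$ and distributions
$D_1,\ldots,D_K$, and the others have prior 0. To each label $j$
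attach an $\ell$-element subset $L_j$ of $\{1,\ldots,K\}$, so that
every such subset occurs. Let $c_{ij}=0$ if $i\in L_j$, and $c_{ij}=1$
otherwise. As $P_i\leq P+(P_i-P)_+$, the learner's classifier
satisfies
\[
\E[1-R(f)]\leq\ell/K+\E V(P_1,P)\leq\alpha+2K^{-1/3}+\E V(P_1,P).
\]

For comparison, draw a set $H_i$ with each $D_i$, so that the pairs
$(D_i,H_i)$ are independent copies of $(D,H)$. At a point $x$, choose
a list containing $\{i:x\in H_i\}$ whenever this set has at most
$\ell$ elements. For fixed $x$ and $i$, the number of $i'\neq i$ with
$x\in H_{i'}$ is independent of $(D_i,H_i)$. It is less than $K$, and
has mean at most $\alpha K$ and variance at most $K$. By Chebyshev's
inequality it reaches $\ell$ with probability at most $K^{-1/3}$.
Hence
\[
\E[1-R(f^*)]\geq\E D(H)-K^{-1/3}\geq v+\alpha-K^{-1/3}.
\]
It follows that $v\leq\epsilon+\E V(P_1,P)+3K^{-1/3}$. Now average
over $S$ and use (\ref{q2}).
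\qed
\end{proof}

\begin{theorem}\label{main}
For every integer $s\geq1$ and every $\eta>0$ there is a constant $C$
with the following property. Let $\D$ be any family of distributions
on $\{0,1\}^d$, let $2\leq k\leq\infty$, and let
\[
n\geq Cm\Big(\frac d{\ln k}+d^{1/s}\Big).
\]
\begin{enumerate}
\item[(a)] If $\D$ is $(k,m,\epsilon)$-classifiable and $k\geq C$,
then $\D$ is $(n,\,s\epsilon+\eta)$-estimable.
\item[(b)] If $\D$ is plainly $(k,m,\epsilon)$-classifiable, then $\D$
is properly $(n,\,(s+1)\epsilon+\eta)$-estimable.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume $\eta\leq1$, and put $\theta=\eta/(5s)$,
$J=\lceil\theta^{-2}\rceil$ and $\Gamma=d/\ln k+d^{1/s}$. Fix a
finitely supported prior. Suppose first that $k\geq J$ or $s=1$. Let
$B_0=d$, and for $1\leq i<s$ let
\[
k_i=\min\big\{k,\ J\lceil\exp(d^{1-i/s})\rceil\big\},\qquad B_i=\ln k_i.
\]
With $\kappa=1+\ln(2J)$ we have $1\leq B_i\leq\kappa d^{1-i/s}$ for
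$0\leq i<s$. Also $B_i\geq\min\{\ln k,d^{1-i/s}\}$. Therefore
\[
B_{i-1}/B_i\leq\kappa\Gamma\quad(1\leq i<s),\qquad B_{s-1}\leq\kappa\Gamma.
\]

Let $r=\lceil4\kappa\Gamma/\theta^2\rceil$. Starting from the
$(0,d,0)$-cover, apply Lemma~\ref{tests}(i) with
$j=k_1,\ldots,k_{s-1}$ in turn. At stage $i$ we have
$k_i^{-1/2}\leq\theta$ and
$2\delta/\ln k_i\leq4B_{i-1}/(rB_i)\leq\theta$. So the prior is
\[
\big((s-1)rm,\ B_{s-1},\ (s-1)(\epsilon+2\theta)\big)\mbox{-covered}.
\]
In one further application of the lemma,
$2\delta\leq4B_{s-1}/r\leq\theta^2$.

For (a), use part (iii) with $K=\lceil\theta^{-3}\rceil$, taking
$C\geq\max\{J,2^K\}$. The average error is at most
$s\epsilon+(2s+2)\theta$. For (b), use part (ii). The average error is
at most $(s+1)\epsilon+(2s-1)\theta$. In both cases we have used
$O(m\Gamma)$ examples. As $(2s+2)\theta<\eta$, the minimax theorem
gives the result.

It remains to prove (b) when $k<J$ and $s>1$. Then
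$d\leq\Gamma\ln J$, so it follows from the case $s=1$.
\qed
\end{proof}

The proof uses $d$ only for the initial cover. On any finite domain it
therefore applies equally to a family with at most $2^d$ members. Here
the initial cover is the uniform mixture of all members, which is the
distribution used for smoothing in~\cite{PG}.

\subsection{Lower Bounds}\label{lower}

We now show that both terms in Theorem~\ref{main} are needed, and that
the exponent changes exactly where the theorem says it does. The
building block is a family whose members are easy to tell apart and
hard to estimate.

\begin{example}\label{blom}
Let $q$ be a power of 2. For a symmetric $T\times T$ matrix $A$ over
$\F_q$, let $G_A$ be the uniform distribution on
$\{(u,Au):u\in\F_q^T\}\subseteq\F_q^{2T}$. Say that $(u,v)$ and
$(u',v')$ {\em agree} if $u'\cdot v=u\cdot v'$. We need two facts.

(F1) {\em A point in the support of $G_A$ agrees with every example
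from $G_A$. Any other point agrees with a random example with
probability $1/q$.} Indeed $u'\cdot v-u\cdot Au'=u'\cdot(v-Au)$, by
symmetry of $A$.

(F2) {\em Let $A$ be uniformly random, and condition on fewer than $T$
examples from $G_A$, whose first halves span a subspace $W$. If
$u\notin W$, then $Au$ takes no value with probability above $1/q$,
and $u\cdot Au$ is uniform on $\F_q$.} To see this, choose $z$
orthogonal to $W$ with $z\cdot u=1$. For each $\gamma\in\F_q$, the map
$A\mapsto A+\gamma zz^{\top}$ permutes the symmetric matrices
consistent with the examples. It adds $\gamma z$ to $Au$, and $\gamma$
to $u\cdot Au$.
\end{example}

By (F1), one example per class is enough when $k$ is much smaller than
$q$. When $k$ is much larger than the domain, classification is easy
for a different reason: the pooled sample is large.

\begin{lemma}\label{erm}
In a $k$-class problem, let $Y\subseteq X$ have at most $M\sqrt k$
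points. A learner with budget $m$ can label $Y$ so that its expected
contribution to the excess risk is at most $\sqrt{M/m}$.
\end{lemma}

\begin{proof}
Give each of the $N_i=m\lceil kg_i\rceil$ examples of class $i$ weight
$g_i/N_i$, and choose the labeling of $Y$ with least weighted cost on
the examples that fall in $Y$. For a fixed labeling this cost is an
unbiased estimate of the contribution of $Y$ to the risk. It is a sum
of independent terms whose squared ranges add up to at most
$\sum_{i:g_i>0}g_i^2/N_i\leq1/(km)$. There are $k^{|Y|}$ labelings. By
Hoeffding's lemma and the standard bound on the expected maximum of
sub-Gaussian variables, the expected excess is at most
$\sqrt{|Y|\ln k/(2km)}$. Finally $\ln k\leq\sqrt k$.
\qed
\end{proof}

So Example~\ref{blom} can be hard only for $k$ in a limited range. We
combine copies of it whose ranges are disjoint.

\begin{theorem}\label{examples}
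For every integer $s\geq1$ and all $\epsilon>0$ and $0<a<1$ there is a
constant $C$ such that the following hold whenever $d\geq C$,
$\ C\leq m\leq2^{d/4}$ and $2\leq k\leq\infty$.
\begin{enumerate}
\item[(a)] If $a<(s+1)\epsilon$, then some
$(k,m,\epsilon)$-classifiable family on $\{0,1\}^d$ is not
$(n,a)$-estimable for any
\[
n\leq\frac mC\Big(\frac d{\ln k}+\Big(\frac d{\ln d}\Big)^{1/s}\Big).
\]
\item[(b)] If $a<(s+2)\epsilon$ and $a\leq1/2$, then some plainly
$(k,m,\epsilon)$-classifiable family on $\{0,1\}^d$ is not properly
$(n,a)$-estimable for any
\[
n\leq\frac mC\Big(\frac d{\ln k}+d^{1/s}\Big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
In each part it suffices to obtain the larger of the two terms. All
the families have the following form. There are a few {\em types} $j$,
each with a constant weight $w_j$, a set $X_j$, and a family $\D_j$ on
$X_j$. The domain consists of $M$ disjoint copies of each $X_j$,
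called {\em blocks}, and one extra point. A member of $\D$ gives each
block of type $j$ mass $w_j/M$, spread according to a member of $\D_j$
that is chosen separately for each block. Any remaining mass is on the
extra point.

Let $\theta\leq1/2$ be a sufficiently small positive constant. Let
$m_0\geq\theta^{-2}$ be a constant with $e^{-w_jm_0}\leq\theta$ for
all $j$, and put $M=\lfloor m/m_0\rfloor\geq m/(2m_0)$. We first make
two calculations for a block $Y$, of mass $\mu$, that carries the
family of Example~\ref{blom} with parameters $q$ and $T$.

Suppose there are at most $\theta q$ classes. For $x\in Y$ put
$D'_i(x)=\mu q^{-T}$ if class $i$ has an example in $Y$ and the first
such example agrees with $x$. Otherwise put $D'_i(x)=0$. For each $x$,
by (F1), with probability at least $1-\theta$ we have $D'_i(x)=D_i(x)$
for all classes that have an example in $Y$. A class with $g_i>0$ has
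none with probability at most $e^{-\mu m}\leq\theta$. By
(\ref{plugin}),
\begin{equation}\label{easy}
\E[\mbox{contribution of $Y$ to the excess risk}]\leq2\theta\mu.
\end{equation}

Next suppose that $q\geq1/\theta$, and that an estimator produces $D'$
from $n\leq\theta MT$ examples. Choose $D$ by making a uniform and
independent choice in every block. By Markov's inequality, $Y$
receives $T$ or more examples with probability at most $\theta$. If it
receives fewer, apply (F2). The points $(u,v)$ with $u\in W$ have mass
at most $\mu/q$, and each other point of $Y$ lies in the support of
$D$ with posterior probability at most $1/q$. Therefore
\begin{equation}\label{hard}
\E\sum_{x\in Y}\min(D(x),D'(x))\leq2\theta\mu+\theta\,\E D'(Y).
\end{equation}

{\em The term $d/\ln k$.} Use one type, of weight 1, given by
Example~\ref{blom}. Let $q$ be the least power of 2 that is at least
$k/\theta$, and let $T=\lfloor d/(4\log_2q)\rfloor$. The domain has at
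most $2^{3d/4}+1\leq2^d$ points. If $d/\ln k$ is the larger term, then
it exceeds any given constant for large $d$, so $T=\Omega(d/\ln k)$.
By (\ref{easy}) the expected excess risk is at most
$2\theta\leq\epsilon$. By (\ref{hard}), any estimator with at most
$\theta MT$ examples has average error at least $1-3\theta>a$.

{\em The second term in (a).} Before choosing $\theta$, fix $w$ with
\[
\frac a{s+1}<w<\min\Big\{\epsilon,\frac1{s+1}\Big\}.
\]
Use types $0,\ldots,s$, each of weight $w$. Let
$q_0=\lceil1/\theta\rceil$. Type 0 consists of the uniform
distributions on the graphs of all functions from $\{1,\ldots,q_0T\}$
to $\{1,\ldots,q_0\}$, so that $|X_0|=q_0^2T$. Inequality (\ref{hard})
holds for its blocks too, since fewer than $T$ examples reveal at most
a fraction $1/q_0$ of the function's values and leave the rest
uniform. Type $j\geq1$ is Example~\ref{blom} with parameters $q_j$ and
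$T$. Here $q_1$ is the least power of 2 that is at least $|X_0|^4$,
and
\begin{equation}\label{growth}
q_{j+1}=|X_j|^4=q_j^{8T}\qquad(1\leq j<s).
\end{equation}
Then $\log_2|X_s|=2T(8T)^{s-1}\log_2q_1=O(T^s\log T)$. Take the
largest $T$ with $|X_s|\leq2^{d/2}$, so that
$T=\Omega((d/\ln d)^{1/s})$. The sizes $|X_j|$ at least double at each
step, so the domain has at most $2M|X_s|+1\leq2^d$ points.

Consider a problem with any number $k'$ of classes. Let $j^*$ be the
first type at which the running total of the $|X_j|$ exceeds
$\sqrt{k'}$. Apply Lemma~\ref{erm} to all blocks of earlier types (or
of all types, if there is no such $j^*$). This costs at most
$\sqrt{M/m}\leq\theta$. Label type $j^*$ arbitrarily, at cost at most
$w$. For $j>j^*$ we have
\[
k'<4|X_{j^*}|^2\leq\theta|X_{j^*}|^4\leq\theta q_j,
\]
since $|X_{j^*}|\geq\theta^{-2}$. So by (\ref{easy}) the later types
cost at most $2\theta$ in all. The extra point can be labeled
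optimally without any examples. The expected excess risk is thus at
most $w+3\theta\leq\epsilon$.

Summing (\ref{hard}) over the blocks and adding the extra point, we
get $\E\|\min(D,D')\|\leq1-(s+1)w+3\theta$ when $n\leq\theta MT$. So
the average error is at least $(s+1)w-3\theta>a$.

{\em The second term in (b).} As $a\leq1/2$, we can fix $w$ with
\[
\frac a{s+2}<w<\min\Big\{\epsilon,\frac1{s+4}\Big\}.
\]
Types $1,\ldots,s$ again have weight $w$ and satisfy (\ref{growth}),
but $q_1$ is now the least power of 2 that is at least $\theta^{-2}$.
Type 0 has weight $4w$, and consists of the uniform distributions on
the graphs of the linear functions $\F_2^{2T}\to\F_2$. Choose $T$ as
before. Now $\log_2|X_s|=O(T^s)$, so $T=\Omega(d^{1/s})$.

In a plain problem with $k'$ classes, give all of type 0 the label 1.
This contributes $4w/k'$ to the accuracy. Any $k'$ linear functions
coincide on at least a fraction $2^{1-k'}$ of the inputs, so the
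optimal contribution is at most $(4w/k')(2-2^{1-k'})$. The excess is
at most
\[
4w(1-2^{1-k'})/k'\leq\min\{w,1/k'\}.
\]
If $k'\leq1/\theta$, then (\ref{easy}) applies to all the other types,
and the total is at most $w+2\theta$. If $k'>1/\theta$, then type 0
costs at most $\theta$, and the argument used for (a), applied to
types $1,\ldots,s$, bounds the rest by $w+3\theta$. In either case the
total is at most $\epsilon$.

Finally let $D'$ be a proper estimate from $n\leq\theta MT$ examples.
If a block of type 0 receives fewer than $T$ examples, then $D'$ has
the correct linear function there with probability at most
$2^{-T}\leq\theta$. If it has a wrong one, then $\min(D,D')$ has
exactly half the mass $\mu$ of the block. So the block contributes at
most $\mu/2+2\theta\mu$ to $\E\|\min(D,D')\|$. Together with
(\ref{hard}) for the other types, this shows that the average error is
at least $(s+2)w-3\theta>a$.
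\qed
\end{proof}

Theorems~\ref{main} and~\ref{examples} together give the following.

\begin{corollary}\label{steps}
Fix $0<\epsilon<a<1$ such that $a/\epsilon$ is not an integer, and let
$s=\lfloor a/\epsilon\rfloor$. For all sufficiently large $d$ and $k$,
including $k=\infty$, the largest saving of a family on $\{0,1\}^d$ is
\[
O\Big(\frac d{\ln k}+d^{1/s}\Big)\qquad\mbox{and}\qquad
\Omega\Big(\frac d{\ln k}+\Big(\frac d{\ln d}\Big)^{1/s}\Big).
\]
If $s\geq2$ and $a\leq1/2$, and the saving is defined using plain
problems and proper estimators, then for all $k\geq2$ its largest
value is $\Theta(d/\ln k+d^{1/(s-1)})$.
\end{corollary}

\subsection{Learning near-optimal classifiers when estimation is
impossible}\label{infinite}

The families of Theorem~\ref{examples} are tailored to one value of
$\epsilon$. To separate the two notions of learnability we need a
single family for all $\epsilon$. It must have arbitrarily many
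scales, and then a small sample misses most of them. We deal with this
by nesting the scales, so that an example from one scale also serves
for all lower ones.

\begin{theorem}\label{separation}
There is a family $\D$ of finitely supported distributions on a
countable domain that is
$(\infty,\lceil432/\epsilon^3\rceil,\epsilon)$-classifiable for every
$0<\epsilon<1$, but is not $(n,a)$-estimable for any $n$ and any
$a<1$.
\end{theorem}

\begin{proof}
The domain is a disjoint union of {\em levels} $X_{s,j}$, for
$1\leq j\leq s$, taken in lexicographic order. We set
$X_{s,j}=\prod_{t\leq j}\F_{q_{s,t}}^{2s}$, where the $q_{s,j}$ are
powers of 2 chosen in that order. We require that
$q_{s,j}\geq\max\{2,s^2,Z^4\}$, where $Z$ is the total size of the
preceding levels. For $j>1$ we also require that
$q_{s,j}\geq q_{s,j-1}^{s^2}$. We can then fix a map $\pi_{s,j}$ from
$\F_{q_{s,j}}$ onto the symmetric $s\times s$ matrices over
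$\F_{q_{s,j-1}}$ whose fibers all have the same size.

The family has one {\em part} for each $s$. A member of part $s$ is
specified by a symmetric $s\times s$ matrix $A_s$ over $\F_{q_{s,s}}$.
For $j=s,\ldots,2$, let $A_{j-1}$ be the image under $\pi_{s,j}$ of
the top left entry of $A_j$. To generate an example, choose $j$
uniformly from $\{1,\ldots,s\}$ and output
$(y_1,\ldots,y_j)\in X_{s,j}$, where the $y_t$ are independent and
$y_t$ has distribution $G_{A_t}$.

{\em Estimation.} Given $n$, take $s>n$ and choose $A_s$ uniformly.
Then every $A_j$ is uniform. Give the estimator $n$ independent draws
from each $G_{A_j}$, from which it can simulate $n$ examples. Let
$W_j$ be the span of the first halves of the draws from $G_{A_j}$, and
let $e$ be the first unit vector. The subspace $W_j$ is proper, and
all non-zero vectors are equally likely to lie in it. So
$\Pr[e\in W_j]\leq1/q_{s,j}\leq s^{-2}$, and with probability at least
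$1-1/s$ no $W_j$ contains $e$.

Condition on first halves for which this is so. For $j\geq2$, (F2)
shows that the draws from $G_{A_j}$ are independent of $e\cdot A_je$.
This entry determines $A_1,\ldots,A_{j-1}$ and all the draws with
index below $j$. Discarding the indices $j=s,\ldots,2$ in turn, we see
that the posterior of $A_1$ depends only on the draws from $G_{A_1}$.
Now the points whose first component $(u,v)$ has $u\in W_1$ have mass
at most $s^{-2}$. By (F2), every other point is in the support with
posterior probability at most $s^{-2}$. So the average error is at
least $1-1/s-2/s^2$, which tends to 1.

{\em Classification.} Let $\theta=\epsilon/6$ and
$m=\lceil2\theta^{-3}\rceil$, and consider any $k$-class problem. One
example shows which part a class belongs to. Different parts occupy
different levels, and we may label each level separately.

First take the parts with $s<1/\theta$. The matrix $A_s$ of a class is
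determined once the first halves of its observed components $y_s$ span
the whole space. Until then, each example enlarges the span with
probability at least $1/(2s)$. So the expected number of examples
needed is at most $2s^2$, and $m$ suffice with probability at least
$1-\theta$. Put $D'_i=D_i$ if they do, and $D'_i=0$ if not. By
(\ref{plugin}) these parts cost at most $\theta$.

For the remaining parts, call a level {\em critical} if it is the
first in the whole domain at which the running total of the sizes
exceeds $\sqrt k$. By Lemma~\ref{erm}, the earlier levels cost at most
$m^{-1/2}\leq\theta$. The critical level, if not already dealt with,
has mass at most $1/s\leq\theta$. Each later level $X_{s,j}$ with
$s\geq1/\theta$ has $q_{s,j}\geq\max\{k^2,\theta^{-2}\}$, and so
$k/q_{s,j}\leq\theta$.

Call a class {\em usable} on such a level if it has an example in some
$X_{s,j'}$ with $j'\geq j$. All members of part $s$ give the same
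probability $p$ to each point of their support in $X_{s,j}$. For
$x\in X_{s,j}$, put $D'_i(x)=p$ if class $i$ is usable and the $j$th
component of its first such example agrees with that of $x$. Otherwise
put $D'_i(x)=0$.

Let $x$ be a random point of class $\ell$ on this level, and let class
$i$ be usable. If the two classes have the same $A_j$, then they have
the same $A_1,\ldots,A_j$, and $D'_i(x)=D_i(x)=p$. If not, then the
$j$th component of $x$ lies on the graph of the matrix $A_j$ of class
$i$ with probability at most $1/q_{s,j}$. By (F1), we then have
$D'_i(x)=D_i(x)=0$ except with probability at most $2/q_{s,j}$. So
with probability at least $1-2\theta$, over both $x$ and the sample,
$D'_i(x)=D_i(x)$ for all usable $i$.

By (\ref{plugin}), the later levels therefore cost at most $2\theta$,
plus the probability that a test point falls on a level where its own
class is not usable. For that to happen, its level must exceed those
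of at least $m$ independent examples of its class, which has
probability at most $1/(m+1)\leq\theta$. The total is at most
$6\theta=\epsilon$.
\qed
\end{proof}

\subsection{Log likelihood risk: from classification to
KL-divergence}\label{kl}

The second bound of~\cite{PG} concerns rules that output a
distribution over the labels, and pay the negative logarithm of the
probability given to the true label. For equal priors, the proof of
their Theorem~2 shows that the rule built from estimates $D'_i$ has
excess risk exactly
\begin{equation}\label{identity}
\frac1k\sum_{i=1}^kI(D_i\|D'_i)-I(\bar D\|\bar D'),
\end{equation}
where a bar denotes the average over the classes. This risk adds up
the errors at all scales, and a short argument shows that with many
classes nothing can be saved.

\begin{proposition}\hspace{-0.3em}\footnote{This is a close relative
of the known fact that contrastive bounds on mutual information become
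tight as the number of alternatives grows~\cite{Poole}. We include it
for comparison with Corollary~\ref{steps}.}
Let $\D$ and $X$ be finite. Let $\rho(m)$ be the minimax expected
KL-divergence for estimating $\D$ from $m$ examples. Let $\rho_k(m)$
be the minimax expected excess log likelihood risk, for $k$ classes
from $\D$ with equal priors and $m$ examples each. Then
\[
\rho(m)-|X|/k\leq\rho_k(m)\leq\rho(m).
\]
\end{proposition}

\begin{proof}
The upper bound follows from (\ref{identity}). For the lower bound,
draw the $D_i$ independently from a prior with mean $P$, and let $P_i$
be the posterior mean of $D_i$ given its sample. The rule with least
expected risk is the one built from the $P_i$. Since $\bar P$ is the
posterior mean of $\bar D$,
\[
\E I(\bar D\|\bar P)\leq\E I(\bar D\|P)\leq
\sum_{x:P(x)>0}\frac{{\rm Var}\,\bar D(x)}{P(x)}\leq\frac{|X|}k,
\]
where we have used $\ln z\leq z-1$ and $\E D_i(x)^2\leq P(x)$. By
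(\ref{identity}), $\rho_k(m)\geq\E I(D_1\|P_1)-|X|/k$. By the minimax
theorem, the supremum of $\E I(D_1\|P_1)$ over priors is $\rho(m)$.
\qed
\end{proof}

\section{Conclusion}

For a guarantee that covers every number of classes, estimating the
label class distributions costs at most a factor
$O(d^{1/\lfloor a/\epsilon\rfloor})$ in sample size, and for some
families this exponent is attained. On domains of unlimited size,
learnability in $L_1$ distance is sufficient for such a guarantee but
is not necessary.

Some gaps remain. We have not determined the exponent when
$a/\epsilon$ is an integer, and for general costs our bounds differ by
a factor $(\ln d)^{1/s}$. The constant in Theorem~\ref{main}(a) is
exponential in a power of $s/\eta$, which matters if the accuracies
shrink with $d$. Finally, the estimators of Theorem~\ref{main} come
from the minimax theorem. It would be interesting to know for which
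families an efficient classification algorithm yields an efficient
estimator.

\end{document}
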